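# Spanners in High Dimensions for Sets with Additive Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Every $n$-point metric has a spanner of dilation $O(c)$ and size $O(n^{1+1/c})$. For Euclidean metrics of any dimension, Har-Peled, Indyk and Sidiropoulos [HIS13] reduced the size to roughly $n^{1+1/c^2}$.

We show that in the overheads $n^{1/c}$ and $n^{1/c^2}$, the number of points can be replaced by a measure of additive structure. Let $X$ be a set of $n$ points in an abelian group with a translation-invariant metric, and suppose that $|X+X|\le Kn$. Then $X$ has an $O(c)$-spanner of size $O(nK^{1/c})$, and one of size $O(nK^{1/c^2}\log 2K)$ if its metric is Euclidean. The same bounds hold for any finite metric on which an abelian group of isometries acts with $K$ orbits. In particular, every linear code and every Cayley graph of a finite abelian group has a linear-size spanner of constant dilation. Finally, we prove that both exponents of $K$ are optimal up to constant factors, even for spanners with any number of hops and with Steiner vertices.

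## 1 Introduction

Let $(X,\rho)$ be an $n$-point metric, and let $G$ be a graph on $X$ in which each edge $\{x,y\}$ has length $\rho(x,y)$. We call $G$ a *$c$-spanner*, or a spanner of *dilation* $c$, if its shortest-path metric satisfies $\rho_G\le c\cdot\rho$. Its *size* is its number of edges. Dilation $2k-1$ can always be achieved with size $O(n^{1+1/k})$ [PS89, ADD⁺93], and dense graphs of large girth show that the exponent $1/k$ has the right order.

Using locality-sensitive hashing [AI06], Har-Peled, Indyk and Sidiropoulos [HIS13] constructed $O(c)$-spanners of size $n^{1+1/c^2}\log^{O(1)}n$ for Euclidean metrics. See [FN22] for other norms. They also proved that the exponent has the right order for *2-hop* spanners, already on the cube $\{0,1\}^d$. However, Krauthgamer and Petruschka [KP26] showed that three hops give the cube constant dilation with only $O(n\log\log n)$ edges. Like the earlier spanner of Peleg and Ullman [PU89] for the hypercube graph, their construction relies on Hamming codes and on the product structure of the cube.

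Thus the standard hard instance for hashing is easy for spanners. In this paper we ask which property of the cube is responsible, and how the size of a spanner must grow as that property is lost. The answer involves neither coordinates nor dimension: it suffices that the cube is an abelian group.

**Our results.** Let $X$ be an $n$-point subset of an abelian group with a translation-invariant metric, and suppose that $|X+X|\le Kn$. For every $c\ge1$ we construct an $O(c)$-spanner with $O(nK^{1/c})$ edges. If $X$ is also isometric to a subset of $\ell_p$, with $1\le p\le 2$, we construct one with
$$O(nK^{1/c^p}\log 2K)$$
edges (Theorem 3.1). Every finite metric lies in a normed space, and one can always take $K=n$. So this includes both the general bound and that of [HIS13], up to the constant in the dilation.

The group operation need not be vector addition. For example, addition modulo 2 preserves Euclidean distances on $\{0,1\}^d$, and an arbitrary subset of density $2^{-k}$ in a binary linear code has $K\le 2^k$.

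For $K=1$ we obtain that *every translation-invariant metric on a finite abelian group has an $O(1)$-spanner with $O(n)$ edges* (Corollary 2.1). This covers linear codes under the Hamming, Lee and rank metrics, and finite subgroups of flat tori. For an unweighted abelian Cayley graph of any degree, the spanner can be taken to be a subgraph (Theorem 2.1). To our knowledge, such bounds were previously known only for special families. They fail for general groups, which can have dense Cayley graphs of large girth [LPS88].

The same trade-offs hold for an arbitrary finite metric, with $K$ the number of orbits of an abelian group of isometries. Solvable groups of bounded derived length are also allowed (Theorem 3.2).

We then prove a matching lower bound. For all $c$, $p$ and $K$, some subset of the cube satisfying both hypotheses requires $\Omega(nK^{1/(5c^p)})$ edges for dilation $c$ under the $\ell_p$ metric (Theorem 4.1). This holds with no restriction on hops, and with Steiner vertices. So the optimal Euclidean overhead is $K^{\Theta(1/c^2)}$ for large $c$, up to the factor $\log K$.

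Two limitations should be noted. In the lower bound $n$ can be exponential in $K$, so we do not determine the worst case as a function of $n$ alone, which is the subject of [KP26, Question 1.1]. Also, our upper bounds are existence results, and their absolute constants are large.

**Our techniques.** Consider a Cayley graph of degree $b$. Moving each vertex to a nearby *hub* leaves about $n/b$ vertices. In general it does not reduce the number of edges, but it lets us afford many new edges per hub. We spend them on a few generators whose short sums are numerous. Since the group is commutative, the two ends of an edge can follow these generators *in parallel*, until one of them reaches a very sparse set where we keep all the edges. For this to work, the set of hubs must be almost closed under the chosen generators. We achieve this by taking a union of Bohr sets. The construction handles all scales at which balls contain more than $K^{O(1)}$ points. At the other scales, hashing costs a power of $K$ instead of a power of $n$.

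Rerouting edges along commuting generators is familiar from the theory of cost of group actions [AGN17]; see [Ben26] for related work on spanners of infinite Cayley graphs. The difficulty here is to keep the dilation independent of the degree. Bohr sets, Ruzsa's covering argument and the sumset estimates that we use are standard [TV06].

Our lower bound uses the $\mathbb Z_2$-homology cover of a graph of large girth. Its embedding into the cube is due to Arzhantseva, Guentner and Špakula [AGŠ12] and Ostrovskii [Ost12]. We observe that it has a small sumset, and bound the size of its spanners by a rank argument.

## 2 Linear-size spanners with constant dilation

We first treat one scale, using a number of edges that *decreases* polynomially with the size of the balls at that scale. This decay will let us sum over all scales without any dependence on the spread.

We write $jS$ for the set of sums of $j$ elements of $S$. Logarithms are base 2, and all implicit constants are absolute. We fix
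$$h=2^{16},\qquad \theta=1/1000,\qquad C=(2h+6)/\theta .$$

**Lemma 2.1. (Plünnecke–Ruzsa, see [TV06])** *If $X$ is a finite subset of an abelian group and $|X+X|\le K|X|$, then $|sX-tX|\le K^{s+t}|X|$ for all integers $s,t\ge 0$.*

### 2.1 A single scale

The following lemma supplies the few generators with many short sums.

**Lemma 2.2.** *Let $R$ be a finite nonempty subset of an abelian group, and let $j\ge1$ be an integer. There exists $B\subseteq R$ with $|B|\le 3j|R|^{1/j}$ and $|jB|\ge |R|/2$.*

*Proof.* Let $q=\lceil 2|R|^{1/j}\rceil$, and let $T$ be a finite nonempty set. Suppose that $B'\subseteq R$ satisfies $|T+B'|<|R|/2$. For each $t\in T$, more than half of the $a\in R$ have $t+a\notin T+B'$. Hence adding a suitable $a$ to $B'$ enlarges $T+B'$ by at least $|T|/2$. Starting from $B'=\emptyset$, after at most $q$ additions we have
$$|T+B'|\ge\min\{q|T|/2,\ |R|/2\}.$$
Perform this procedure $j$ times, starting from $T=\{0\}$ and replacing $T$ by $T+B'$ each time. The final set has at least $\min\{(q/2)^j,|R|/2\}=|R|/2$ elements. Let $B$ be the union of the sets $B'$. ∎

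**Lemma 2.3.** *Let $X,S$ be finite subsets of an abelian group $A$, with $0\in S=-S$. There exist a map $u:X\to A$ with $u(x)\in x+3S$, and a graph $H$ on $A$ with $O(|X+hS|/|S|^{\theta})$ edges, such that:*

*(i) The endpoints of every edge of $H$ differ by an element of $14S$.*

*(ii) If $x,y\in X$ and $y-x\in S$, then $H$ contains a walk of at most $h$ edges from $u(x)$ to $u(y)$.*

*Proof.* Let $b=|S|$. We may assume that $A$ is generated by $X\cup S$.

We will define $u(x)$ by a random experiment, which *fails* at each $x\in X$ with probability at most $b^{-2}$. If it fails at $x$, we set $u(x)=x$ and join $u(x)$ to $u(y)$ for all $y\in X\cap(x+S)$. This adds at most $|X|/b$ edges in expectation. It then remains to ensure (ii) when the experiment succeeds at both $x$ and $y$. If $b<2^{160}$, we can afford to treat every point as a failure, so assume $b\ge2^{160}$.

*Case 1: $|7S|\le b^{1/2}|3S|$.* Mark each point of $X+3S$ independently with probability $q=2\ln b/|3S|$. Let $u(x)$ be a marked point of $x+3S$. The probability that there is none is $(1-q)^{|3S|}\le b^{-2}$. Join every two distinct marked points whose difference lies in $7S$. This ensures (ii), and the expected number of these edges is at most
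$$q^2\,|X+3S|\,|7S|\le 4\,b^{-1/2}\ln^2 b\cdot|X+3S| .$$

*Case 2: $|7S|> b^{1/2}|3S|$.* Let $k$ be the largest even integer not exceeding $(\log b)/80$, and let $m=2^{k/2}$. Equip the torus $\mathbb T^k=(\mathbb R/\mathbb Z)^k$ with the $\ell_\infty$ distance and the uniform measure.

We first map $A$ to the torus. For a Haar-random homomorphism $A\to\mathbb R/\mathbb Z$, the image of a fixed $a\neq0$ is uniform on a nontrivial closed subgroup. It is therefore within $1/8$ of zero with probability at most $1/2$. Indeed, this probability is $1/4$ for the whole circle, and $(2\lfloor s/8\rfloor+1)/s$ for the subgroup of order $s\ge 2$. Fix $S_0\subseteq S$ of size $m$, and take $k$ independent such homomorphisms. Since $\binom m2 2^{-k}<1$, we can fix a homomorphism $\chi:A\to\mathbb T^k$ under which the elements of $S_0$ are pairwise more than $1/8$ apart.

Next we choose the hubs. Sample $t=\lceil 2\cdot 8^k\ln b/m\rceil$ independent uniform *centers* in $\mathbb T^k$. Let $u(x)$ be a point of $x+S_0$ whose image is within $1/16$ of a center. The $m$ balls of radius $1/16$ around the points of $\chi(x+S_0)$ are disjoint, so the failure probability is $(1-m8^{-k})^t\le b^{-2}$. Define
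$$W=\{w\in X+hS:\ \chi(w)\text{ is within }1/15\text{ of a center}\}.$$
Using $16/15<2^{1/10}$ and $k>(\log b)/80-2$, we get
$$\mathbb E|W|\le t\,(2/15)^k\,|X+hS|\le 3\ln b\cdot 2^{-2k/5}|X+hS|\le 6\ln b\cdot b^{-1/200}|X+hS|. \tag{2.1}$$

We now choose the generators. Divide $\mathbb T^k$ into $2^{20k}\le b^{1/4}$ cubes of side $2^{-20}$. Some cube contains the images of at least $|7S|/b^{1/4}$ elements of $7S$. Subtracting one of these elements from all of them, we obtain a set $R\subseteq 14S$ whose image is within $2^{-20}$ of zero, and which satisfies
$$b^{1/4}|3S|\le |R|\le b^7 .$$
Let $j=2^{11}$, let $B\subseteq R$ be given by Lemma 2.2, and put $T=jB$. Let $Z$ be a maximal subset of $X+S$ for which the translates $z+T$, $z\in Z$, are disjoint. Then
$$|Z|\le \frac{|X+S+T|}{|T|}\le \frac{2\,|X+hS|}{b^{1/4}\,|3S|}. \tag{2.2}$$

We add to $H$ the edges $\{w,w+a\}$ for $w\in W$ and $a\in B$, and the edges $\{z,z+s\}$ for $z\in Z$ and $s\in 3S$. By (2.1) and (2.2), their expected number is
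$$O\big(b^{7/2048-1/200}\ln b+b^{-1/4}\big)\cdot|X+hS|=O(b^{-\theta})\cdot|X+hS| .$$

It remains to check (ii). Let $s=u(y)-u(x)$. In the present case hubs are chosen using $S_0\subseteq S$, so $s\in 3S$. By maximality, $u(x)+T$ meets $z+T$ for some $z\in Z$. Hence
$$z=u(x)+a_1+\dots+a_{2j},\qquad a_i\in B\cup(-B).$$
Perform the steps $a_1,\dots,a_{2j}$ from $u(x)$, and also from $u(y)$. The two walks end at $z$ and at $z+s$. All their vertices lie in $X+(28j+1)S\subseteq X+hS$, and have images within
$$1/16+2j\cdot2^{-20}<1/15$$
of a center. So both walks stay in $W$, and their steps are edges of $H$. Together with the edge $\{z,z+s\}$, they join $u(x)$ to $u(y)$ using at most $4j+1\le h$ edges.

In both cases (i) holds by construction, and some outcome has at most the expected number of edges. ∎

**Theorem 2.1.** *Every undirected, unweighted Cayley graph of an abelian group of order $n$ has a subgraph with $O(n)$ edges that preserves all distances up to a factor of $O(1)$.*

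*Proof.* Apply Lemma 2.3, where $X$ is the whole group and $S$ is the set of generators together with $0$. Replace each edge of $H$, and each pair $\{x,u(x)\}$, by a path of at most 14 edges in the Cayley graph. The resulting subgraph has $O(n)$ edges, and it joins the endpoints of any edge of the Cayley graph by a path of length at most $14h+6$. ∎

### 2.2 All scales together

To combine the scales we use a hierarchy of nets, as in [HIS13]. The counting in the next lemma is essentially that of [KP26, Claim 4.2]. From now on, we scale the metric so that distinct points of $X$ are more than $1$ apart, and we put $r_i=6\cdot2^i$.

**Lemma 2.4.** *For every $n$-point metric $(X,\rho)$ there exist a tree on $X$ and sets $Y_0,Y_1,\ldots\subseteq X$, with $\sum_i|Y_i|\le 8n$, such that:*

*(i) If $2^i\le\rho(x,y)<2^{i+1}$, then tree paths of length less than $2^{i+1}$ lead from $x$ and $y$ to points $x_i$ and $y_i$. These either coincide, or belong to $Y_i$ and satisfy $\rho(x_i,y_i)\le r_i$.*

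*(ii) Every nonempty $Y_i$ contains two points whose distance lies in $(2^i,r_i]$.*

*Proof.* Let $N_0=X$, and let $N_i$ be a maximal subset of $N_{i-1}$ with pairwise distances greater than $2^i$. The tree joins each point of $N_{i-1}\setminus N_i$ to a point of $N_i$ within distance $2^i$. Let $Y_i$ consist of the points of $N_i$ that have a *partner*, meaning another point of $N_i$ within distance $r_i$. Then (ii) is immediate, and (i) follows by taking $x_i,y_i$ to be the first ancestors of $x,y$ in $N_i$ (possibly $x,y$ themselves).

Points of $N_{i+4}$ are more than $2r_i$ apart. So the points of $Y_i\cap N_{i+4}$ have distinct partners, all outside $N_{i+4}$. This gives $|Y_i|\le2(|N_i|-|N_{i+4}|)$, and the sum telescopes. ∎

For the rest of this section, $X$ is an $n$-point subset of an abelian group with a translation-invariant metric $\rho$, and $|X+X|\le Kn$. Write $\|a\|=\rho(a,0)$, and define
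$$S_r=\{a\in X-X:\|a\|\le r\},\qquad b(r)=|S_r|.$$
Every ball of radius $r$ in $X$ has at most $b(r)$ points.

**Lemma 2.5.** *For every $Y\subseteq X$ and $r\ge0$, there exists a graph on $X$ with $|Y|+O(K^{2h+1}n/b(r)^\theta)$ edges, in which any two points of $Y$ at distance at most $r$ are joined by a path of length $O(r)$.*

*Proof.* Apply Lemma 2.3 to $Y$ and $S_r$. By Lemma 2.1, $|Y+hS_r|\le K^{2h+1}n$. Add the edges $\{x,u(x)\}$ for $x\in Y$, and then move every vertex to a nearest point of $X$. If $x,y\in Y$ and $\rho(x,y)\le r$, then before the move they are joined by a walk of at most $h+2$ edges, all of whose vertices are within $O(r)$ of $x$. The move at most doubles the distance of each vertex from $x$. ∎

**Lemma 2.6.** *If $P\subseteq 2X-2X$ has diameter at most $r$, then $|P|\le K^5b(r)$.*

*Proof.* The $n|P|$ sums $x+a$, with $x\in X$ and $a\in P$, lie in $3X-2X$. By Lemma 2.1, some value is attained at least $|P|/K^5$ times. The corresponding points $x$ are distinct, and are pairwise within distance $r$. ∎

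**Theorem 2.2.** *Let $X$ be as above, and let $r^*\ge 0$ satisfy $b(r^*)\ge K^C$. Then there exists a graph $G$ on $X$ with $O(n)$ edges, such that $\rho_G(x,y)=O(\rho(x,y)+r^*)$ for all $x,y\in X$.*

*Proof.* Let $I=\{i_1<i_2<\cdots\}$ be the set of indices $i$ with $Y_i\ne\emptyset$ and $r_i\ge r^*$. Let $G$ consist of the tree of Lemma 2.4, the graph of Lemma 2.5 for $(X,r^*)$, and the graphs of Lemma 2.5 for $(Y_i,r_i)$, $i\in I$.

Pairs at distance at most $r^*$ are joined by paths of length $O(r^*)$. Any other pair has distance in some interval $[2^i,2^{i+1})$ with $r_i\ge r^*$, and is joined through $x_i$ and $y_i$ by a path of length $O(2^i)$.

We now count the edges. Their number is
$$O(n)+O(K^{2h+1}n)\sum_{i\in I}b(r_i)^{-\theta}. \tag{2.3}$$
Let $t=\lceil 2K^5\rceil$. We claim that $b(r_i)$ at least doubles whenever we advance $4t+2$ places in $I$. Fix $s$ with $s+4t+2\le|I|$, and write $r=r_{i_s}$. By Lemma 2.4(ii), for $l=1,\dots,t$ there exists $a_l\in X-X$ with
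$$2^{i_{s+4l}}<\|a_l\|\le 6\cdot 2^{i_{s+4l}}.$$
For $l<l'$ we have $\|a_{l'}\|-\|a_l\|>10\cdot2^{i_{s+4l}}>2r$, so the sets $a_l+S_r$ are disjoint. Their union is a subset of $2X-2X$ with $t\cdot b(r)$ elements, and its diameter is at most $4r_{i_{s+4t}}\le r_{i_{s+4t+2}}$. Lemma 2.6 gives $b(r_{i_{s+4t+2}})\ge t\cdot b(r)/K^5\ge 2b(r)$, as claimed.

The sum in (2.3) is therefore $O(K^5\cdot K^{-C\theta})=O(K^{-2h-1})$, and $G$ has $O(n)$ edges. ∎

Taking $K=1$ and $r^*=0$ gives the following.

**Corollary 2.1.** *Every translation-invariant metric on an abelian group of order $n$ has a spanner with dilation $O(1)$ and with $O(n)$ edges.*

## 3 Trading dilation for size

At the scales not covered by Theorem 2.2, balls contain few points. Here we use local versions of the constructions in [ADD⁺93] and [HIS13]. The hash function below is a form of ball carving [AI06], obtained by min-wise sampling [Bro97].

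**Lemma 3.1.** *For every finite $Y\subset\mathbb R^d$ there exists a random map $f$ on $Y$ such that, whenever $\|x-y\|_2=2\tau$,*
$$e^{-\tau^2}/7\le\Pr[f(x)=f(y)]\le e^{-\tau^2/2}.$$

*Proof.* Let $R_x\subset\mathbb R^{d+1}$ be the region under the graph of the standard Gaussian density centered at $x$. Sample independent uniform points from $\bigcup_{x\in Y}R_x$, and let $f(x)$ be the index of the first sample in $R_x$. The collision probability is $v/(2-v)\in[v/2,v]$, where
$$v=\operatorname{vol}(R_x\cap R_y)=2\Pr[N(0,1)\ge \tau].$$
Finally, $v\le e^{-\tau^2/2}$, and $v/2\ge e^{-(\tau+1)^2/2}/\sqrt{2\pi}\ge e^{-\tau^2}/7$. ∎

**Lemma 3.2.** *Let $c\ge1$ be an integer, let $M\ge4$ and $r>0$, and let $(Y,\rho)$ be a finite metric in which every ball of radius $10cr$ has at most $M$ points. There exists a graph on $Y$ with $O(|Y|M^{1/c})$ edges that joins every pair at distance at most $r$ by a path of length $O(cr)$. If $Y$ is isometric to a subset of $\ell_p$, with $1\le p\le2$, there is also such a graph with $O(|Y|M^{1/c^p}\log M)$ edges.*

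*Proof.* Call a pair *close* if its distance is at most $r$. For the first bound, take a maximal set of close pairs that forms no cycle of at most $2c$ edges. Every close pair is then joined by a path of fewer than $2c$ edges. If the graph has $\delta|Y|$ edges, with $\delta>1$, then it has a subgraph of minimum degree at least $\delta$. The non-backtracking walks of $c$ steps from a vertex of this subgraph have distinct endpoints, all within distance $cr$. Hence $(\delta-1)^c\le M$.

For the second bound, recall that $\rho^{p/2}$ is a Euclidean metric [Sch38]. Rescale it so that Lemma 3.1 applies with $\tau^2=(\rho(x,y)/cr)^p\ln M$. Close pairs then collide with probability at least $M^{-1/c^p}/7$. Pairs at distance at least $9cr$ collide with probability at most $M^{-9/2}$.

Fix an ordering of $Y$. In one round, we sample $f$ and join each $x$ to the first point $z$ with $\rho(x,z)\le10cr$ and $f(z)=f(x)$. The two points of a close pair $x,y$ choose the same $z$, provided that $f(x)=f(y)$ and that no point lying in exactly one of their two balls collides with $x$. There are at most $2M$ such points, each at distance at least $9cr$ from $x$. So the round joins $x$ to $y$ by a path of length at most $20cr$ with probability at least
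$$M^{-1/c^p}/7-2M^{-7/2}\ge M^{-1/c^p}/14 .$$
After $\lceil14M^{1/c^p}\ln M\rceil$ independent rounds, each close pair is missed with probability at most $1/M$. There are at most $M|Y|$ close pairs, so some outcome misses at most $|Y|$ of them. We add these as edges. ∎

**Theorem 3.1.** *Let $X$ be an $n$-point subset of an abelian group with a translation-invariant metric, let $|X+X|\le Kn$, and let $c\ge1$. Then $X$ has a spanner with dilation $O(c)$ and with $O(nK^{1/c})$ edges. If $X$ is isometric to a subset of $\ell_p$, with $1\le p\le 2$, it also has one with dilation $O(c)$ and with $O(nK^{1/c^p}\log 2K)$ edges.*

*Proof.* Let $M=4K^C$ and $c'=\lceil Cc\rceil$. Let $r^*$ be the least $r$ with $b(r)\ge M$, or $\infty$ if there is none. Take the tree of Lemma 2.4 and, if $r^*<\infty$, the graph of Theorem 2.2. For each $i$ with $10c'r_i<r^*$, add the graph of Lemma 3.2 for $Y_i$, with parameters $c'$, $M$ and $r_i$. The size bounds follow from $\sum_i|Y_i|\le8n$ and the choice of $c'$.

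Suppose that $2^i\le\rho(x,y)<2^{i+1}$. If $10c'r_i<r^*$, the path through $x_i$ and $y_i$ has length $O(c\,2^i)$. Otherwise $r^*=O(c\cdot\rho(x,y))$, and Theorem 2.2 provides the required path. ∎

The next theorem needs no ambient group. Abelian groups of isometries are the case $k=1$.

**Theorem 3.2.** *Let $(X,\rho)$ be an $n$-point metric, and let $c\ge1$. Suppose that a solvable group of derived length at most $k$, where $k\ge 1$, acts on $X$ by isometries with $K$ orbits. Then $X$ has a spanner with dilation $2^{O(k)}c$ and with $O(n(k+K^{1/c}))$ edges. If $X$ is isometric to a subset of $\ell_p$, with $1\le p\le2$, the term $K^{1/c}$ can be replaced by $K^{1/c^p}\log 2K$.*

*Proof.* We first show, by induction on $k$, that a transitive action gives dilation $t_k=2^{O(k)}$ with $O(kn)$ edges. For $k=1$, the space is a quotient of an abelian group, and its metric is translation-invariant. So Corollary 2.1 applies.

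For $k>1$, let $\Lambda$ be an abelian normal subgroup whose quotient has derived length at most $k-1$. The orbits of $\Lambda$ have a common size $s$, and we place a $t_1$-spanner with $O(s)$ edges on each of them. For any two of these orbits, the closest pairs between them form a $\Lambda$-invariant bipartite graph. This graph is regular, so it contains a perfect matching. In particular, the distances between orbits form a metric on $n/s$ points, on which the quotient group acts transitively.

Take the spanner of this metric given by induction, and replace each of its edges by the corresponding matching. The total number of edges is $O(kn)$. From any $x$, the matchings lead to a point $y'\in\Lambda y$ along a path of length at most $t_{k-1}\rho(x,y)$. Since $\rho(y',y)\le (t_{k-1}+1)\rho(x,y)$, we may take $t_k=t_{k-1}+t_1(t_{k-1}+1)$.

Now suppose that there are $K$ orbits, and place the above spanner on each. We link the orbits through a density net [CDG06]. Let $R(x)$ be the least radius for which the ball around $x$ has at least $K$ points. Scan the points by increasing $R(x)$, and select a point if its ball is disjoint from those of the points already selected. At most $n/K$ points are selected, and every $x$ is within $2R(x)$ of a selected point $q(x)$.

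Join each $x$ to $q(x)$, and join each selected point to a nearest point of every orbit. This adds at most $2n$ edges. Going from $x$ to $q(x)$, then to the orbit of $y$, and then within that orbit, we reach $y$ by a path of length
$$2^{O(k)}\big(R(x)+\rho(x,y)\big). \tag{3.1}$$

Finally, round $c$ up to an integer and add the tree of Lemma 2.4. For each $i$, add the graph of Lemma 3.2 for the set $\{x\in Y_i:R(x)>10cr_i\}$, with $M=4K$ and $r=r_i$. Two points of $Y_i$ within distance $r_i$ either both belong to this set, or are joined by a path of length $2^{O(k)}cr_i$ by (3.1). The theorem now follows from Lemma 2.4. ∎

## 4 Lower bound for any number of hops

We now show that the exponents in Theorems 3.1 and 3.2 have the right order. A *Steiner $c$-spanner* for $(X,\rho)$ is a finite undirected graph $H$ with nonnegative edge lengths, whose vertex set contains $X$, and which satisfies $\rho\le\rho_H\le c\cdot\rho$ on $X$. Its other vertices need not belong to any ambient space.

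**Lemma 4.1. (after [Erd59])** *For all integers $K\ge2$ and $g\ge3$, there exists a connected graph with $K$ vertices and $\Omega(K^{1+1/g})$ edges that has no cycle of length at most $g$.*

*Proof.* Let $\delta=K^{1/g}/2$. If $\delta<4$, take a tree. Otherwise include each possible edge independently with probability $\delta/K$. In expectation there are at least $\delta K/4$ edges, and at most $\sum_{l\le g}\delta^l\le2\delta^g\le K/4$ cycles of length at most $g$. Delete an edge from each such cycle, and connect the components by bridges. ∎

Let $(V,E)$ be this graph, and fix $o\in V$. We identify $w\in\mathbb F_2^E$ with a set of edges, and let $\partial w\in\mathbb F_2^V$ indicate its vertices of odd degree. Our point set is
$$X=\{w\in\mathbb F_2^E:\ \partial w=\mathbf 1_o+\mathbf 1_v\text{ for some }v\in V\}.$$
The vertex $v$ is determined by $w$, and we denote it by $v(w)$. Let $n=|X|$.

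**Lemma 4.2.** *We have $|X+X|\le Kn$, and a group of translations acts on $X$ with $K$ orbits.*

*Proof.* Since the graph is connected, $X$ is the union of exactly $K$ cosets of $\ker\partial$. Hence $X+X$ is a union of at most $K^2$ cosets. ∎

Let $F$ be the graph on $X$ that joins $w$ to $w+\mathbf 1_e$ whenever $e$ is incident to $v(w)$. The map $v$ sends the edges of $F$ at $w$ bijectively to the edges of $E$ at $v(w)$. So $F$ has no cycle of length at most $g$, and
$$|E(F)|=n|E|/K=\Omega(nK^{1/g}). \tag{4.1}$$

**Lemma 4.3.** *If $w,w'\in X$ have Hamming distance $l\le g$, then $F$ joins them by a path of $l$ edges.*

*Proof.* The edge set $w+w'$ has at most $g$ edges, so it is a forest. Also $\partial(w+w')=\mathbf 1_{v(w)}+\mathbf 1_{v(w')}$. Such a forest is either empty or a single path from $v(w)$ to $v(w')$. Add its edges to $w$ in order. ∎

**Theorem 4.1.** *Let $p\ge1$ and $c\ge1$, and let $K\ge2$ be an integer. There exist $d$ and a set $X\subseteq\mathbb F_2^d=\{0,1\}^d$, with $|X+X|\le K|X|$, on which a group of translations acts with $K$ orbits, and such that every Steiner $c$-spanner for $(X,\|\cdot\|_p)$ has $\Omega(|X|\cdot K^{1/(5c^p)})$ edges.*

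*Proof.* Use the above construction with $l=\lfloor c^p\rfloor$ and $g=4l+1\le5c^p$. Let $\rho$ be the $\ell_p$ metric on $X$. Two points with $\rho(w,w')\le c$ have Hamming distance at most $l$. By Lemma 4.3 and the girth of $F$, they are joined in $F$ by a unique path of at most $l$ edges.

Let $H$ be a Steiner $c$-spanner, which we may assume to be connected. For a vertex $z$ of $H$, let $\pi(z)$ be a point of $X$ nearest to $z$ in $H$. To an edge $\{z,z'\}$ of $H$ with $\rho(\pi(z),\pi(z'))\le c$, assign the vector $P(z,z')\in\mathbb F_2^{E(F)}$ indicating the short path in $F$ from $\pi(z)$ to $\pi(z')$. We show that these vectors span $\mathbb F_2^{E(F)}$.

Let $e=\{x,y\}$ be an edge of $F$. Since $\rho(x,y)=1$, there is a path $x=z_0,\dots,z_s=y$ in $H$ of length at most $c$. Each $z_i$ is at least as close to $\pi(z_i)$ as it is to $x$ or to $y$. Therefore
$$\rho(\pi(z_i),\pi(z_{i+1}))\le\rho_H(x,z_i)+\rho_H(z_i,z_{i+1})+\rho_H(z_{i+1},y)\le c,$$
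$$\rho(x,\pi(z_i))\le\rho_H(x,z_i)+\rho_H(z_i,y)\le c .$$
So all the vectors $P(z_i,z_{i+1})$ are defined. Their paths form a walk from $x$ to $y$ that stays within $2l$ edges of $x$ in $F$. Since $F$ has no cycle of length at most $4l+1$, this neighborhood induces a tree. The walk thus traverses $e$ an odd number of times, and every other edge an even number of times. That is,
$$\sum_{i<s}P(z_i,z_{i+1})=\mathbf 1_e .$$

It follows that $|E(H)|\ge|E(F)|$, and (4.1) completes the proof. ∎

**Corollary 4.1.** *Among $n$-point Euclidean sets satisfying the hypothesis of Theorem 3.1 with a given large $K$, where $n$ is unrestricted, the least dilation that can always be achieved with $n\log^3K$ edges is $\Theta\big(\sqrt{\log K/\log\log K}\big)$.*

*Proof.* For the upper bound, take $c^2=\log K/\log\log K$ in Theorem 3.1, which gives $O(n\log^2K)$ edges. For the lower bound, Theorem 4.1 with $p=2$ forces $K^{1/(5c^2)}=O(\log^3K)$. ∎

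## References

- [ADD⁺93] I. Althöfer, G. Das, D. Dobkin, D. Joseph, and J. Soares. On sparse spanners of weighted graphs. *Discrete Comput. Geom.*, 9:81–100, 1993.
- [AGN17] M. Abért, T. Gelander, and N. Nikolov. Rank, combinatorial cost, and homology torsion growth in higher rank lattices. *Duke Math. J.*, 166(15):2925–2964, 2017.
- [AGŠ12] G. Arzhantseva, E. Guentner, and J. Špakula. Coarse non-amenability and coarse embeddings. *Geom. Funct. Anal.*, 22(1):22–36, 2012.
- [AI06] A. Andoni and P. Indyk. Near-optimal hashing algorithms for approximate nearest neighbor in high dimensions. In *Proc. 47th IEEE Sympos. Found. Comput. Sci.*, pages 459–468, 2006.
- [Ben26] I. Benjamini. Sparse additive spanners and the cost spectra of group actions. arXiv:2611.32607, 2026.
- [Bro97] A. Z. Broder. On the resemblance and containment of documents. In *Proc. Compression and Complexity of Sequences*, pages 21–29, 1997.
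- [CDG06] T.-H. H. Chan, M. Dinitz, and A. Gupta. Spanners with slack. In *Proc. 14th European Sympos. Algorithms*, pages 196–207, 2006.
- [Erd59] P. Erdős. Graph theory and probability. *Canad. J. Math.*, 11:34–38, 1959.
- [FN22] A. Filtser and O. Neiman. Light spanners for high dimensional norms via stochastic decompositions. *Algorithmica*, 84(10):2987–3007, 2022.
- [HIS13] S. Har-Peled, P. Indyk, and A. Sidiropoulos. Euclidean spanners in high dimensions. In *Proc. 24th ACM-SIAM Sympos. Discrete Algorithms*, pages 804–809, 2013.
- [KP26] R. Krauthgamer and N. Petruschka. Towards lower bounds for geometric spanners in high dimension. arXiv:2608.08706, 2026.
- [LPS88] A. Lubotzky, R. Phillips, and P. Sarnak. Ramanujan graphs. *Combinatorica*, 8(3):261–277, 1988.
- [Ost12] M. I. Ostrovskii. Low-distortion embeddings of graphs with large girth. *J. Funct. Anal.*, 262(8):3548–3555, 2012.
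- [PS89] D. Peleg and A. Schäffer. Graph spanners. *J. Graph Theory*, 13:99–116, 1989.
- [PU89] D. Peleg and J. D. Ullman. An optimal synchronizer for the hypercube. *SIAM J. Comput.*, 18(4):740–747, 1989.
- [Sch38] I. J. Schoenberg. Metric spaces and positive definite functions. *Trans. Amer. Math. Soc.*, 44:522–536, 1938.
- [TV06] T. Tao and V. Vu. *Additive Combinatorics*. Cambridge University Press, 2006.
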